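# Small approximate Pareto sets for any fixed number of objectives: tight bounds on size and routine calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generic algorithms that compute an ε-Pareto set through the routine SoftRestrict$_\delta$, assumed available for each objective, with $0<\delta<\varepsilon$. For two objectives and $(1+\delta)^3\le1+\varepsilon$, Bazgan, Jamain and Vanderpooten obtain at most $3\,opt_\varepsilon$ points with $O(opt_\varepsilon)$ calls, where $opt_\varepsilon$ is the minimum size. We extend this to every fixed number $p$ of objectives, without relaxing ε. With the same δ, $m$-bit objective values and $\varepsilon\le1$, both the size and the number of calls are $O\big((m/\varepsilon)^{p-2}\,opt_\varepsilon^{1/(p-1)}\big)$. This order is worst-case optimal for generic algorithms, unless δ is exponentially small in $m$. For two objectives and every $\delta<\varepsilon$, we determine the exact worst-case size and number of calls. In particular, ratio 3 is attainable exactly when $(1+\delta)^3\le1+\varepsilon$, and the optimal number of calls is then $4\,opt_\varepsilon+1$.

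*Keywords:* multi-objective optimization, Pareto set, approximation algorithm, generic algorithm, lower bound.

## 1. Introduction

A problem with conflicting objectives has many incomparable best compromises, and in combinatorial problems their number is often exponential. A standard remedy is to compute an *ε-Pareto set*: a set of solutions that matches every feasible solution, on all objectives at once, up to a factor $1+\varepsilon$. For $p$ objectives with $m$-bit values, $O(L^{p-1})$ points always suffice, where $L=m/\log_2(1+\varepsilon)$ [8]. On a given instance, however, the minimum size $opt_\varepsilon$ can be far smaller. The search for algorithms whose output is bounded in terms of $opt_\varepsilon$ began in [9] and was pursued in [3, 1].

The main theorem of Bazgan, Jamain and Vanderpooten [1] concerns two objectives. It computes an ε-Pareto set of size at most $3\,opt_\varepsilon$ with $O(opt_\varepsilon)$ calls to a routine named SoftRestrict$_\delta$, provided that $(1+\delta)^3\le1+\varepsilon$. Their proof counts $6\,opt_\varepsilon$ calls. For three or more objectives no constant ratio is possible [9]. To our knowledge, no guarantee in terms of $opt_\varepsilon$ has been obtained in that case without enlarging ε.

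We keep the same routine, available for each objective, and allow any $0<\delta<\varepsilon$. Put
$$\theta=\frac{\log(1+\delta)}{\log(1+\varepsilon)-\log(1+\delta)},\qquad \kappa=\theta+1,\qquad s=\lceil2\theta\rceil .$$
The condition of [1] is equivalent to $s=1$, and it implies $\kappa\le3/2$. Our results are as follows.

- For $p=2$, we obtain at most $(2s+1)\,opt_\varepsilon$ points with at most $(2s+2)\,opt_\varepsilon+1$ calls. For generic algorithms using tolerance δ, both numbers are exactly optimal in the worst case, for every value of $opt_\varepsilon$.
- For every fixed $p\ge2$ and $L\ge1$, we obtain size and number of calls
$$O\big(\kappa^{p-1}L^{p-2}\,opt_\varepsilon^{1/(p-1)}\big).$$
For generic algorithms on instances with $opt_\varepsilon\le k$, this is optimal up to a factor depending only on $p$. The lower bound holds for all $k\le(L/(64p))^{p-1}$, provided that δ and $(\varepsilon-\delta)/(1+\delta)$ are not exponentially small in $m$.
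- For fixed ε and $p\ge3$, the same dependence on $m$ and $opt_\varepsilon$ is optimal for $p$-objective Knapsack among all polynomial time algorithms, unless P = NP.

Section 2 gives the definitions and reviews earlier work. Section 3 treats two objectives and Section 4 the general case, each starting with the lower bounds. Section 5 concludes.

## 2. Preliminaries

We minimize $p\ge2$ objectives $f_1,\dots,f_p$. An objective to be maximized is replaced by its reciprocal. Let $Z\neq\emptyset$ be the set of objective vectors of the feasible solutions, called *feasible points*. Objective values are positive rationals with numerators and denominators of at most $m$ bits. Increasing $m$ if necessary, we assume $L\ge1$. The parameters $0<\delta<\varepsilon$ are rational.

A point $z$ *covers* $z'$ if $z_i\le(1+\varepsilon)z'_i$ for all $i$. An ε-Pareto set is a subset of $Z$ that covers every point of $Z$. We write $P^*_\varepsilon$ for a smallest one and $opt_\varepsilon$ for its size.

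A call to SoftRestrict$_\delta$ [1] specifies an objective $f_i$ and bounds $b_j$ for $j\ne i$. Let $Z(b)=\{z\in Z: z_j\le b_j\text{ for all }j\ne i\}$. A *valid* answer is one of the following:

- NO, which is allowed only if $Z(b)=\emptyset$;
- a point $q\in Z$ with $q_j\le(1+\delta)b_j$ for all $j\neq i$ and $q_i\le(1+\delta)z_i$ for all $z\in Z(b)$.

A *generic algorithm* knows $p,m,\varepsilon,\delta$, accesses the instance only through such calls, and outputs points that they returned. Its output must be an ε-Pareto set for every instance and all valid answers.

The routine is polynomially equivalent to the routine GAP [1], whose tractability characterizes the problems for which ε-Pareto sets can be computed in polynomial time [8]. Two stronger routines were studied in [3]. Restrict$_\delta$ has no tolerance on the bounds, and DualRestrict$_\delta$ has no tolerance on the minimized objective.

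For $p=2$, Vassilvitskii and Yannakakis [9] obtained ratio 3 with $O(opt_\varepsilon\log(m/\varepsilon))$ calls to GAP and showed that this ratio is optimal. Diakonikolas and Yannakakis [3] obtained the optimal ratio 2 for the stronger routines.

For $p\ge3$, the size guarantees of [9, 3] concern an $\varepsilon'$-Pareto set with $\varepsilon'>\varepsilon$. Its size can be made $O(opt_\varepsilon)$ for $p=3$, building on [7], and is within a factor logarithmic in $opt_\varepsilon$ for every fixed $p$. Without this relaxation, grid algorithms return $O(L^{p-1})$ points [8, 6].

**Logarithmic coordinates.** Let $\lambda=(1+\varepsilon)/(1+\delta)$, so that $1+\delta=\lambda^\theta$ and $1+\varepsilon=\lambda^\kappa$. Except in Theorem 4, we represent each value or bound $v$ by its *coordinate* $\log_\lambda v$. Write $\mathbf 1$ for the all-ones vector and $e^i$ for the $i$-th unit vector. Then:

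- $Z\subseteq[-N,N]^p$, where $N=\lceil\kappa L\rceil$;
- $z$ covers $z'$ if and only if $z\le z'+\kappa\mathbf 1$;
- the routine, abbreviated SR, has additive tolerance θ on each coordinate.

## 3. Two objectives

We begin with lower bounds on the size and on the number of calls. We then give one algorithm that attains both.

### 3.1. Lower bounds for generic algorithms

As in [9, 3], we hide feasible points within the tolerance of the routine. The following lemma holds for any $p$.

Let $K$ be a finite set of points. To *answer from $K$* a call minimizing $f_i$, consider the points $w\in K$ with $w_j\le b_j+\theta$ for all $j\ne i$. Return one with smallest $w_i$, using a fixed rule for ties, or NO if there is none.

**Lemma 1.** *Assume that all the points considered have $m$-bit values.*

*(i) The answers from $K$ are valid for every $Z\supseteq K$ such that each $z\in Z$ has some $w\in K$ with $w\le z+\theta\mathbf 1$.*

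*(ii) Let $u\in K$, and let $u'$ be a point with $u\le u'+\theta\mathbf 1$ that no point of $K\setminus\{u\}$ covers. Then a generic algorithm answered from $K$ outputs $u$.*

*Proof.* (i) If $z\in Z(b)$, the corresponding $w$ is among the points considered. So the answer is a point $q$ with $q_i\le w_i\le z_i+\theta$.

(ii) By (i), the answers are valid for $K\cup\{u'\}$. The output is a subset of $K$, and it must cover $u'$. □

**Theorem 1.** *Let $0<\delta<\varepsilon$ be fixed. For every integer $k\ge1$, there are a bi-objective instance with $opt_\varepsilon=k$ and $m=O(k)$, and valid answers, on which every generic algorithm outputs at least $(2s+1)k$ points and makes at least $(2s+2)k+1$ calls.*

*Proof.* Since $s-1<2\theta$, we can choose $\gamma>1$ with $(s-1)\gamma<2\theta$ and $\lambda^\gamma$ rational. Put $D=2\theta+1$, $H=4s$, and $d_j=D-(s-j)\gamma$ for $j=1,\dots,s$. Then $d_1>1$, $d_s=D\le2s$ and $H>D+\kappa$. Consider the $2s+1$ points
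$$(-d_s,2s),\ \dots,\ (-d_1,2),\ (0,0),\ (2,-d_1),\ \dots,\ (2s,-d_s).$$
At each step of this list, the first coordinate rises by more than 1 and the second falls by more than 1.

For $i=1,\dots,k$, let $c^i=(2iH,-2iH)$. *Block $i$* consists of the listed points translated by $c^i$, called *main points*, and of two more points
$$\alpha^i=c^i+(H,-D),\qquad \beta^i=c^i+(-D,H).$$
Let $K$ be the union of the blocks and let $Z=K\cup\{c^i-\theta\mathbf 1:1\le i\le k\}$. We also use the points $g^i=((2i+1)H,-(2i+1)H)$ for $i=0,\dots,k$. Every coordinate in this proof is an integer combination of $1,\theta,\gamma$ with coefficients $O(k)$. All values are therefore rationals of $O(k)$ bits, and we choose $m$ accordingly.

The point $c^i-\theta\mathbf 1$ covers block $i$. This point and all points of block $i$ are at least $c^i-D\mathbf 1$. Since $H>D+\kappa$, they cover no $c^{i'}$ with $i'\neq i$ and no $g^{i'}$. In particular, $opt_\varepsilon=k$.

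We answer from $K$, breaking ties in favour of the largest value of the constrained coordinate. By Lemma 1(i), these answers are valid for $Z$.

*Size.* Let $u$ be a main point. Every other point of $K$ exceeds $u$ by more than 1 in some coordinate, and so does not cover $u-\theta\mathbf 1$. By Lemma 1(ii), all $(2s+1)k$ main points are output. Each of them is thus the answer to some call.

*Further calls.* Fix $i\in\{0,\dots,k\}$. The output does not cover $g^i$, so some answer must be invalid for the instance $K\cup\{g^i\}$. Suppose that the corresponding call minimizes $f_2$ with bound $b$. Then $g^i_1\le b$, and the answer is NO or a point $w$ with $w_2>g^i_2+\theta$.

- If $i=0$, the answer is NO, because every $w\in K$ has $w_2\le g^0_2$.
- If $i\ge1$, then $\alpha^i_1=g^i_1\le b$, so the answer is a point $w$ with $g^i_2<w_2\le\alpha^i_2$. The only such points of $K$ are $\alpha^i$ and $c^i+(2s,-D)$. The tie rule selects $\alpha^i$.

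Symmetrically, if the call minimizes $f_1$, its answer is $\beta^{i+1}$ when $i<k$ and NO when $i=k$.

In all cases the answer is not a main point, and together with the minimized objective it determines $i$. This gives $k+1$ further calls. □

### 3.2. An optimal algorithm

We use calls with a strict bound. An objective value smaller than a fraction $a/a'$ is at most $a/a'-1/(a'2^m)$, so one ordinary call simulates a strict one. In coordinates, SR$(f_2,f_1<t)$ either correctly reports that no feasible $z$ has $z_1<t$, or returns a point $r$ with $r_1<t+\theta$ and $r_2\le z_2+\theta$ for all such $z$.

**Algorithm description.** Like the algorithms of [9, 3, 1], ours sweeps the objective space by decreasing $f_1$ and alternates between the two objectives. Each iteration finds a point $r$ that nearly minimizes $f_2$ in the remaining region. It then selects a point $q$ that nearly minimizes $f_1$ over all points whose second coordinate allows them to cover $r$. Because of the tolerance, $q$ leaves a horizontal and a vertical strip of width $2\theta$ to be covered. Each strip takes $s$ calls.

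> **Algorithm 1**
>
> 1. $Q\leftarrow\emptyset$; $t\leftarrow N+1$.
> 2. $r\leftarrow$ SR$(f_2,\ f_1<t)$. If the answer is NO, return $Q$.
> 3. $q\leftarrow$ SR$(f_1,\ f_2\le r_2+\kappa)$; add $q$ to $Q$.
> 4. For $j=1,\dots,s$, call SR$(f_1,\ f_2\le r_2-\theta+j)$ and SR$(f_2,\ f_1\le q_1-\kappa-j+1)$, and add any returned points to $Q$.
> 5. $t\leftarrow q_1-\kappa-2\theta$; go to step 2.

**Algorithm analysis.** An *iteration* is a complete execution of steps 2–5. We write $t$ and $t'$ for the thresholds at its start and at its end. Since $r$ satisfies the bound of step 3, the point $q$ exists and $q_1\le r_1+\theta<t+2\theta$. Hence $t'<t-\kappa$, and the algorithm terminates.

**Lemma 2.** *Let $\{i,j\}=\{1,2\}$. If $z$ is feasible and $b-1\le z_j\le b$, then* SR$(f_i,f_j\le b)$ *returns a point that covers $z$.*

*Proof.* As $z$ satisfies the bound, the answer is a point $w$ with $w_i\le z_i+\theta$ and $w_j\le b+\theta\le z_j+\kappa$. □

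**Proposition 1.** *Algorithm 1 returns an ε-Pareto set.*

*Proof.* Let $z\in Z$. Then $z_1$ is below the first threshold and, by the final NO, not below the last one. So $t'\le z_1<t$ in some iteration, and step 2 gives $z_2\ge r_2-\theta$. Recall that $s\ge2\theta$.

- If $z_2\le r_2+\theta$, then $z_2\in[r_2-\theta,\ r_2-\theta+s]$. By Lemma 2, a call of the first kind in step 4 covers $z$.
- If $z_1\le q_1-\kappa$, then $z_1\in[q_1-\kappa-s,\ q_1-\kappa]$. By Lemma 2, a call of the second kind covers $z$.
- Otherwise $q_1<z_1+\kappa$ and $q_2\le r_2+\kappa+\theta<z_2+\kappa$, so $q$ covers $z$. □

**Proposition 2.** *Algorithm 1 performs at most $opt_\varepsilon$ iterations.*

*Proof.* Let $r,q$ belong to one iteration, and let $r'$ be the point found in step 2 of a later one. Thresholds decrease, so $r'_1<t'+\theta=q_1-\kappa-\theta$.

A feasible point $c$ that covers $r$ satisfies the bound of step 3. Therefore $c_1\ge q_1-\theta>r'_1+\kappa$, and $c$ does not cover $r'$. The points found in step 2 thus require pairwise distinct members of $P^*_\varepsilon$. □

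**Theorem 2.** *For two objectives and all $0<\delta<\varepsilon$, Algorithm 1 computes an ε-Pareto set of size at most $(2s+1)\,opt_\varepsilon$ with at most $(2s+2)\,opt_\varepsilon+1$ calls to SoftRestrict$_\delta$.*

*Proof.* An iteration adds at most $2s+1$ points and makes $2s+2$ calls. One more call returns the final NO. Propositions 1 and 2 give the result. □

**Comparison to existing algorithms.** Under the hypothesis of [1] we have $s=1$. The ratio remains 3, and the bound on the number of calls drops from $6\,opt_\varepsilon$ to the optimal $4\,opt_\varepsilon+1$. Theorem 1 also shows that the cube root in that hypothesis is a sharp threshold: as soon as $(1+\delta)^3>1+\varepsilon$, the best ratio is at least 5. Theorem 2 still applies beyond this threshold, for instance when only a constant-factor routine is available. Within Theorem 1, only the size bound for $s=1$ was already established in [9].

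## 4. More than two objectives

For $p\ge3$ there is no natural order in which to sweep, and the best guarantee depends on $L$. We first prove the lower bounds and then match them with a different algorithm. Throughout, $n=p-1$, and $|a|$ is the sum of the entries of a vector $a$.

### 4.1. Lower bounds and approximation hardness

**Theorem 3.** *Let $p\ge2$ and $0<\delta<\varepsilon$. Let $m\ge4$ satisfy $2^{-m/2}\le\frac14\min\{\ln(1+\delta),\ln\lambda\}$, and let $1\le k\le(L/(64p))^{p-1}$. There are an instance with $m$-bit integer values and $opt_\varepsilon\le k$, and valid answers, on which every generic algorithm outputs at least*
$$\frac{\kappa}{6p}\Big(\frac{\kappa L}{32}\Big)^{p-2}k^{1/(p-1)}$$
*points, and hence makes at least as many calls.*

*Proof.* Put
$$t=\lfloor k^{1/n}\rfloor,\qquad S=\Big\lfloor\frac{\kappa L}{16t}\Big\rfloor,\qquad h=\lceil\theta/2\rceil,\qquad \mu=\tfrac14\min\{\theta,1\}.$$
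Since $t\le L/(64p)$, we have $S\ge\kappa L/(32t)\ge\kappa\ge h\ge\kappa/3$.

On $\{0,\dots,S-1\}^n$, the sum $|v|$ takes at most $nS$ consecutive values. These lie in $\lceil nS/h\rceil\le pS/h$ intervals of $h$ integers. So, for some integer σ, the set
$$V=\{v\in\{0,\dots,S-1\}^n:\ \sigma\le|v|\le\sigma+h-1\}$$
has at least $hS^{n-1}/p$ elements.

*Construction.* For $a\in\{0,\dots,t-1\}^n$, *block $a$* consists of a centre $c(a)=(2Sa,\,-4\kappa|a|)\in\mathbb R^n\times\mathbb R$ and of the main points
$$u(a,v)=c(a)+\big(2v,\ -1-\theta/2-2(|v|-\sigma)\big),\qquad v\in V.$$
As $2(h-1)<\theta$, the last coordinate of a main point is below that of its centre by an amount in $[1+\theta/2,\ 1+3\theta/2]$.

Let $K$ be the union of the blocks. For $z\in K$, put $z^-=z-(\theta-\mu)\mathbf 1$. The instance $Z$ consists of $K$ and all the points $c(a)^-$. Two properties hold.

**(a)** *Every $z$ in block $a$ satisfies $c(a)^-\le z+(\kappa-\mu)\mathbf 1$.*

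This is clear for the first $n$ coordinates. For the last one, it follows from $1+3\theta/2\le1+2\theta-2\mu$.

**(b)** *If $u=u(a,v)$ and $w\in K\setminus\{u\}$, then $w_i\ge u^-_i+\kappa+\mu$ for some $i$.*

The inequality reads $w_i\ge u_i+1+2\mu$. If $w=c(a)$, it holds for $i=p$, since $\theta/2\ge2\mu$. In the other cases we show that $w_i\ge u_i+2$ for some $i$. Let $a'$ be the block of $w$.

- If $a'_i>a_i$ for some $i$, then $w_i\ge2S(a_i+1)\ge u_i+2$.
- If $a'\le a$ and $a'\ne a$, then $w_p\ge c_p(a)+4\kappa-1-3\theta/2\ge u_p+2$.
- If $w=u(a,v')$ and $v'_i>v_i$ for some $i$, then $w_i\ge u_i+2$.
- If $w=u(a,v')$ with $v'\le v$ and $v'\neq v$, then $|v'|<|v|$ and $w_p\ge u_p+2$.

*Rounding.* For all points $z$ and $z^-$ with $z\in K$, the first $n$ coordinates lie in $[-\theta,2St]$ and the last lies in $[-4\kappa nt,0]$. Both intervals have length at most $\kappa L/4$, and $\lambda^{\kappa L/4}=2^{m/4}$. After a translation of the coordinates, all values therefore lie in $[2^{m/2},2^{3m/4}]$.

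Round every value up to an integer, which has at most $m$ bits. Each coordinate increases by less than $2^{-m/2}/\ln\lambda\le\mu$, so differences of coordinates change by less than μ. Hence, after rounding:

- $z\le z^-+\theta\mathbf 1$ for all $z\in K$;
- $c(a)^-$ covers block $a$, by (a);
- for each main point $u$, no other point of $K$ covers $u^-$, by (b).

It follows that $opt_\varepsilon\le t^n\le k$. By Lemma 1, the answers from $K$ are valid for $Z$ and force every main point into the output. The number of main points is
$$t^n|V|\ \ge\ \frac{th}{p}(tS)^{n-1}\ \ge\ \frac{k^{1/n}}2\cdot\frac{\kappa}{3p}\Big(\frac{\kappa L}{32}\Big)^{n-1}.\qquad\square$$

**Remark 1.** The answers in Theorems 1 and 3 are fixed in advance. A randomized algorithm that succeeds with probability at least $2/3$ on every instance must output each main point, and make each of the further calls in Theorem 1, with probability at least $2/3$. Both theorems thus hold in expectation, with their bounds multiplied by $2/3$.

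**Remark 2.** It is asked in [1] whether DualRestrict$_\delta$ yields small ε-Pareto sets for $p\ge3$. Suppose $s=1$, and define instead $z^-=z-(\theta-\mu)e^p$. Property (a) still holds, and so does (b), because now $2\ge\kappa+\mu$. Since $z$ and $z^-$ agree on $f_1,\dots,f_{p-1}$, the answers from $K$ are also valid for DualRestrict$_\delta$ minimizing any of these objectives. So, for $s=1$, Theorem 3 remains true if DualRestrict$_\delta$ is added for all objectives but one.

The same bound appears for a classical problem. In *$p$-objective Knapsack*, each item has a weight and $p$ values. A solution is a nonempty set of items whose weight respects a given capacity, and its $p$ total values are to be maximized. For fixed $p$ the problem has an FPTAS [5]. Answering from a δ-Pareto set therefore implements SoftRestrict$_\delta$ in polynomial time, by Lemma 1(i). A ratio below $p+1$ is NP-hard [1]. We strengthen this by combining the Partition reduction of [1] with blocks like those above.

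**Theorem 4.** *Fix $p\ge3$ and $\varepsilon>0$. There is $c>0$ with the following property. Let $k(m)$ be an integer function, computable in time polynomial in $m$, with $1\le k(m)<(cm)^{p-1}$ for large $m$. For $p$-objective Knapsack with objective values of at most $m$ bits, it is NP-hard to distinguish between*
$$opt_\varepsilon\le k(m)\qquad\text{and}\qquad opt_\varepsilon\ge c\,m^{p-2}k(m)^{1/(p-1)}.$$

*Proof.* Here we use the values themselves, so $z'$ covers $z$ if $(1+\varepsilon)z'\ge z$. Let $\rho=\lfloor\varepsilon\rfloor+2>1+\varepsilon$ and $c=(4\log_2\rho)^{-(p-2)}/(2p)$.

Take an instance of Partition: positive integers $\pi_1,\dots,\pi_r$ of sum $2b$, with the question whether some subset has sum $b$. Let $E$ be $4b$ times the denominator of ε. Choose $m\ge2\log_2E+2$, linear in the input size and large enough for the hypothesis on $k$. Put
$$t=\lfloor k(m)^{1/n}\rfloor,\qquad S=\lfloor m/(2t\log_2\rho)\rfloor .$$
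Since $t\le cm$, we have $S\ge p$. Choose a set $V\subseteq\{1,\dots,S\}^n$ of at least $S^{n-1}/n$ vectors with the same sum. For $a\in\{0,\dots,t-1\}^n$, let
$$y(a)=E\cdot\big(\rho^{S(a_1+1)},\dots,\rho^{S(a_n+1)},\ \rho^{nt-|a|}\big).$$

The capacity is $4b$, and there are three kinds of items:

- for each $j$, an *ordinary* item of weight $\pi_j$ and values $\pi_j\mathbf 1$;
- for each $a$, a *selector* of weight $3b$ and values $y(a)-b\mathbf 1$;
- for each $a$ and $v\in V$, a *special* item of weight $4b$ and values $\big(E\rho^{Sa_1+v_1},\dots,E\rho^{Sa_n+v_n},\ (1+\varepsilon)y_p(a)\big)$.

A solution consists of ordinary items only, or of one special item, or of one selector with ordinary items of weight at most $b$. In the last two cases, its *index* is the corresponding $a$. All objective values are integers at most $E\rho^{St}<2^m$, and the construction takes polynomial time.

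If the answer to Partition is yes, each $y(a)$ is feasible. It covers all solutions of index $a$ and all solutions made of ordinary items. So $opt_\varepsilon\le t^n\le k(m)$.

Suppose the answer is no. Let $z$ be the point of the special item $(a,v)$, and let $z'$ be the point of another solution.

- If this solution has only ordinary items, or contains the selector $a$, then $z'_p<y_p(a)=z_p/(1+\varepsilon)$.
- If it is a special item $(a,v')$, then $v'_i<v_i$ for some $i$, and $z'_i\le z_i/\rho$.
- If its index $a'$ has $a'_i<a_i$ for some $i$, then $z'_i\le E\rho^{Sa_i}\le z_i/\rho$.
- If its index satisfies $a'\ge a$ and $a'\ne a$, then $z'_p\le(1+\varepsilon)y_p(a')\le z_p/\rho$.

Thus each special item is covered only by itself, and
$$opt_\varepsilon\ge\frac{t\,(tS)^{n-1}}n\ge\frac{k(m)^{1/n}}{2n}\Big(\frac m{4\log_2\rho}\Big)^{n-1}\ge c\,m^{p-2}k(m)^{1/(p-1)}.\qquad\square$$

### 4.2. A matching algorithm

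**Algorithm description.** We work on the grid $G=\{-N,\dots,N\}^p$, as in [8]. As is usual when enumerating Pareto sets (see for example [4]), we record the regions that are already settled:

- $A$ consists of the $g\in G$ such that $q\le g+\theta\mathbf 1$ for some point $q$ of the current output $Q$;
- $B$ consists of points $g\in G$ for which it is known that no feasible $z$ satisfies $z\le g$.

A grid point outside $A\cup B$ is *open*. A *line in direction $i$* is obtained by fixing all coordinates except the $i$-th. To *probe* such a line $\ell$ of $G$, call SR to minimize $f_i$, with the fixed coordinates as bounds.

- If a point $q$ is returned, add it to $Q$, update $A$, and let $\ell^-=\{g\in\ell:g_i<q_i-\theta\}$.
- If the answer is NO, let $\ell^-=\ell$.

Then add to $B$ every grid point that is componentwise at most some point of $\ell^-$.

The definition of the routine ensures that no feasible point is componentwise at most a point of $\ell^-$, and that $\ell\setminus\ell^-\subseteq A$. So $B$ keeps its stated meaning, and *a probed line contains no open point*. The sets $A$ and $B$ only grow. Within $G$, the set $A$ is closed upwards and $B$ is closed downwards. They may intersect.

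Each iteration uses one probe to locate a previously open point at the border between $A$ and $B$, and then probes the other lines through that point.

> **Algorithm 2**
>
> 1. $Q,A,B\leftarrow\emptyset$.
> 2. If no point is open, return $Q$.
> 3. Choose a line $\ell$ in direction 1 whose set $I$ of open points is nonempty. Record $I$, then probe $\ell$.
> 4. If now $I\cap A\ne\emptyset$, let $u$ be the point of $I\cap A$ with smallest first coordinate. Otherwise let $u$ be the point of $I$ with largest first coordinate.
> 5. Probe the lines through $u$ in directions $2,\dots,p$; go to step 2.

**Algorithm analysis.** We call $u$ the *pivot* of its iteration. Every iteration reduces the number of open points, so the algorithm terminates. Call a subset of $\mathbb Z^p$ *scattered* if no two of its points differ in exactly one coordinate. A scattered subset of a $d$-dimensional cube with $T$ values per coordinate has at most $T^{d-1}$ points.

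**Lemma 3.** *The pivots are distinct and form a scattered set. At termination, every pivot $u$ with $|u_1|<N$ satisfies $u-e^1\in B$ and $u+e^1\in A$.*

*Proof.* A pivot is open at the start of its iteration, when all lines through earlier pivots have been probed. This proves the first assertion.

Let $A_0,B_0$ be the sets at the start of the iteration of $u$. As $u$ is then open, $u-e^1\notin A_0$ and $u+e^1\notin B_0$. Hence
$$u-e^1\in B_0\cup I,\qquad u+e^1\in A_0\cup I .$$
Now consider $A$ and $B$ at step 4, where $I\subseteq A\cup B$.

If $I\cap A\ne\emptyset$, then $u\in A$, so $u+e^1\in A$. By the choice of $u$, the point $u-e^1$ lies in $B_0\cup(I\setminus A)\subseteq B$.

If $I\cap A=\emptyset$, then $u\in B$, so $u-e^1\in B$. By the choice of $u$, the point $u+e^1$ is not in $I$, so it lies in $A_0$. □

The next lemma is the source of the exponent $1/(p-1)$. It bounds a scattered set on the boundary of a union of $k$ orthants. A related classical fact, which we do not need, is that an ideal of colength $v$ in $n$ variables has $O(v^{1-1/n})$ minimal generators (see [2]).

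**Lemma 4.** *Let $\Omega\subseteq\mathbb Z^p$ be a cube with $M$ consecutive values per coordinate, and let $C\subseteq\Omega$ have at most $k$ points, where $k\ge1$. Put*
$$U=\{x\in\mathbb Z^p:x\ge c\text{ for some }c\in C\},\qquad \partial_iU=\{x\in U:x-e^i\notin U\}.$$
*For every $i$, a scattered set $R\subseteq\partial_iU\cap\Omega$ has at most $p\,M^{p-2}k^{1/(p-1)}$ points.*

*Proof.* By symmetry take $i=p$. Write $\bar x$ for the first $n$ coordinates of $x$. Order $C$ by nondecreasing last coordinate. The *owner* of $y\in\mathbb Z^n$ is the first $c\in C$ with $\bar c\le y$, if there is one. Two facts follow from this definition.

1. If $x\in\partial_pU$, then $\bar x$ has an owner $c$, and $x_p=c_p$.
2. If $c$ owns $y$ and $\bar c\le y'\le y$, then $c$ owns $y'$.

Let $T=\lfloor Mk^{-1/n}\rfloor$. Take $x\in R$ and let $c$ own $\bar x$. Call $x$ *near* if $x_j-c_j<T$ for all $j\le n$, and *$j$-far* if $x_j-c_j\ge T$, where $j\le n$.

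If $T=0$, there are no near points. Otherwise, by fact 1, the near points with a given owner have the same last coordinate. They form a scattered subset of an $n$-dimensional cube with $T$ values per coordinate. So the number of near points is at most $kT^{n-1}\le M^{n-1}k^{1/n}$.

Now fix $j\le n$. With each $j$-far point $x$, associate the $T+1$ points
$$\bar x,\ \bar x-e^j,\ \dots,\ \bar x-Te^j .$$
They lie between $\bar c$ and $\bar x$, hence in the projection of Ω, and by fact 2 they all have owner $c$.

Suppose the sets associated with $x$ and $x'$ meet. Then $\bar x$ and $\bar x'$ have the same owner, so $x_p=x'_p$ by fact 1. Also $\bar x$ and $\bar x'$ agree outside coordinate $j$. Since $R$ is scattered, $x=x'$. The associated sets are therefore disjoint, and the number of $j$-far points is at most $M^n/(T+1)\le M^{n-1}k^{1/n}$.

Adding the near points and the $j$-far points for $j=1,\dots,n$ gives the bound. □

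**Proposition 3.** *Algorithm 2 returns an ε-Pareto set.*

*Proof.* Let $z\in Z$, and let $g=\lceil z\rceil\in G$ be obtained by rounding each coordinate up. Since $z\le g$, we have $g\notin B$. So $g\in A$ at termination, and some $q\in Q$ satisfies $q\le g+\theta\mathbf 1\le z+\kappa\mathbf 1$. □

**Proposition 4.** *Algorithm 2 performs at most $4p^2\kappa\,(8\kappa L)^{p-2}\,opt_\varepsilon^{1/(p-1)}$ iterations.*

*Proof.* We count the pivots. Let $k=opt_\varepsilon$, $C=\{\lceil c\rceil:c\in P^*_\varepsilon\}$, $\Omega=\{-N,\dots,N+s+2\}^p$ and $M=2N+s+3$. Define $U$ as in Lemma 4. The pivots are scattered, so at most $2M^{p-2}$ of them have $|u_1|=N$.

Let $u$ be any other pivot, and apply Lemma 3. Since $u-e^1\in B$, we have $u-e^1\notin U$. Since $u+e^1\in A$, some feasible $q$ satisfies $q\le u+e^1+\theta\mathbf 1$. Some $c\in P^*_\varepsilon$ covers $q$, and then
$$c\le u+e^1+(2\theta+1)\mathbf 1\le u+e^1+(s+1)\mathbf 1 .$$
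The last vector is integral, so it belongs to $U$.

Fix, independently of $u$, a path
$$o^0=-e^1,\quad o^1=0,\quad\dots,\quad o^J=e^1+(s+1)\mathbf 1,\qquad J=p(s+1)+2,$$
in which each step adds a unit vector, say $o^j=o^{j-1}+e^{i(j)}$. We have shown that $u+o^0\notin U$ and $u+o^J\in U$. Assign $u$ to the first $j$ with $u+o^j\in U$. Then $u+o^j\in\partial_{i(j)}U\cap\Omega$.

The pivots assigned to $j$, translated by $o^j$, form a scattered subset of $\partial_{i(j)}U\cap\Omega$. By Lemma 4, the total number of pivots is at most
$$(2+pJ)\,M^{p-2}k^{1/(p-1)}.$$
Finally, $s+1<2\kappa$ and $\kappa,L\ge1$. This gives $J\le3p\kappa$, $2+pJ\le4p^2\kappa$ and $M\le2\kappa L+2\kappa+4\le8\kappa L$. □

We can now state the main result.

**Theorem 5.** *Let $p\ge2$, $0<\delta<\varepsilon$ and $L\ge1$, and suppose that SoftRestrict$_\delta$ is available for each objective. Algorithm 2 computes an ε-Pareto set. Its size and the number of calls are both at most*
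$$4p^3\,\kappa\,(8\kappa L)^{p-2}\;opt_\varepsilon^{1/(p-1)}.$$
*For fixed $p$, the time spent outside the routine is polynomial in $\kappa L$, $m$ and the encoding lengths of ε and δ.*

*Proof.* Each iteration makes $p$ calls, and each call adds at most one point to $Q$. Propositions 3 and 4 give correctness and the bound. The sets $A$ and $B$ can be stored explicitly, since $|G|=(2N+1)^p$. In terms of actual values, all bounds are rationals $\lambda^j$ with $|j|\le N$, and all tests compare returned values with rationals $(1+\delta)\lambda^j$. □

**Comparison to existing algorithms.** Under the hypotheses of Theorem 3, the bounds of Theorems 3 and 5 differ by a factor depending only on $p$. Now fix $p$, and take $\varepsilon\le1$ and $(1+\delta)^3\le1+\varepsilon$. The guarantees for ε-Pareto sets compare as follows.

| Objectives | Earlier guarantee | This paper |
|---|---|---|
| $p=2$ | size $3\,opt_\varepsilon$, with $6\,opt_\varepsilon$ calls [1] | size $3\,opt_\varepsilon$, with $4\,opt_\varepsilon+1$ calls |
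| $p=3$ | size $O((m/\varepsilon)^2)$ [8] | size and calls $O\big((m/\varepsilon)\sqrt{opt_\varepsilon}\big)$ |
| $p\ge4$ | size $O((m/\varepsilon)^{p-1})$ [8] | size and calls $O\big((m/\varepsilon)^{p-2}opt_\varepsilon^{1/(p-1)}\big)$ |

Since $opt_\varepsilon=O(L^{p-1})$, the new bound is never of larger order than the grid bound. It is of smaller order whenever $opt_\varepsilon=o(L^{p-1})$. Taking $k(m)=1$ in Theorem 4 also shows that, for fixed ε and $p\ge3$, the best polynomial time ratio for $p$-objective Knapsack is $\Theta(m^{p-2})$ unless P = NP.

## 5. Conclusions

The linear bounds of [1] for two objectives are the case $p=2$ of the general order $\kappa^{p-1}L^{p-2}opt_\varepsilon^{1/(p-1)}$. This order governs both the output size and the number of calls to SoftRestrict$_\delta$. For two objectives our bounds are exact. For $p\ge3$ the upper and lower bounds differ by a factor exponential in $p$, and it would be useful to determine the true constant. Our lower bounds for generic algorithms do not cover the case where DualRestrict$_\delta$ is available for all $p$ objectives.
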